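\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Stability and oscillations of an isothermal dispersed flow reactor with a single reaction and unequal dispersion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an isothermal dispersed flow tubular reactor with a constant feed and a single reaction between several species. The reaction involves neither autocatalysis nor substrate inhibition. For continuously differentiable rates, the steady state is unique. It attracts every bounded solution exponentially if the dispersion coefficients take at most two values, and it is locally exponentially stable if they differ by a factor smaller than $1+1/\sqrt2$. Our main result is that three different coefficients can destroy stability. Consider the mass action reaction $A_1+A_2\rightleftharpoons mA_3$ with $D_2>2D_3$ in a long reactor, with $D_1$ and $m$ large. For suitable rate constants and feeds, the steady state is unstable and generic solutions do not converge. Time-periodic solutions bifurcate from the steady state. Instability and periodic solutions are also obtained for irreversible reactions with a Michaelis--Menten factor or a power-law rate, for example $kC_1\sqrt{C_2C_3}$ with $D_2>3D_3$.
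\end{abstract}

\noindent\textbf{Novelty statement.}
\begin{itemize}
\item One isothermal, non-autocatalytic reaction with a standard rate law is shown to produce oscillations at constant feed, for suitable parameters with three different dispersion coefficients.
\item Three is the least possible number: with two coefficients, all bounded solutions converge at an explicit rate.
\item A local stability criterion is obtained that involves only the ratio of the largest and smallest dispersion coefficients.
\end{itemize}

\section{Introduction}

Control design for a tubular reactor begins with the question of whether the reactor settles to steady operation when its feed is held constant. For an isothermal dispersed flow tubular reactor (DFTR) with one reactant and a rate of order $n$, Yevgenieva, Zuyev, and Benner~\cite{YZB} gave a positive answer. They proved exponential stability under a class of inlet feedback laws that contains the constant feed, and the decay rate was later sharpened in~\cite{YZPB}. These estimates rest on the fact that the reaction slows down as it proceeds. A single reaction between several species usually has the same property, but the species need not share one dispersion coefficient. We ask whether stability survives in this case.

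Earlier work suggests that it should. Coupled reactor models have been analyzed in \cite{AAL,HWD}, among others, and the classical oscillations of tubular reactors are driven by heat release~\cite{HP}. The instabilities caused by unequal diffusion~\cite{Turing} or unequal flow velocities~\cite{RM} require an activating part of the kinetics. In a closed vessel, a reversible mass action reaction between three species tends to equilibrium for all positive diffusion coefficients \cite{DF,FL}.

We show that this expectation is correct for two dispersion coefficients (Theorem~\ref{th_two}, for bounded solutions) and, locally, for coefficients of similar size (Theorem~\ref{th_ratio}). It is false for three coefficients (Theorem~\ref{th_osc}). The counterexamples have mass action, Michaelis--Menten, or power-law kinetics. They require a long reactor, one strongly dispersed species, and suitably chosen rate constants and feeds; the mass action example also requires a large stoichiometric coefficient. We are not aware of an earlier example of oscillations in a DFTR with one reaction of this self-limiting type.

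\section{Basic notations and auxiliary results}

\noindent\textbf{Basic notations}
\vskip 2mm
\noindent\begin{tabularx}{\textwidth}{rX}
$\|\cdot\|_p$ & the norm in $L^p(0,l)$, summed over the components of a vector function;\\
$H^1$, $H^2$ & the Sobolev spaces on $(0,l)$;\\
$\sgn z$ & $z/|z|$ for $z\in\mathbb C\setminus\{0\}$, and $0$ for $z=0$;\\
$K$ & a positive constant that may change from line to line.
\end{tabularx}
\vskip 2mm

The first tool is Kato's inequality~\cite{Kato} with boundary terms. It follows by applying $L$ to $(|z|^2+\epsilon^2)^{1/2}$, integrating by parts, and letting $\epsilon\to0$.

\begin{lemma}\label{kato}
Let $L=D\partial_x^2-v\partial_x$ with $D,v>0$, and let $z\in H^2$ be complex-valued. Then $L|z|\geqslant\re(\overline{\sgn z}\,Lz)$ in the sense of distributions. If $0\leqslant\psi\in C^2[0,l]$ and $\psi'(0)\leqslant0$, then
\begin{align*}
\re\int_0^l\psi\,\overline{\sgn z}\,Lz\,dx\leqslant{}&\int_0^l(D\psi''+v\psi')|z|\,dx-(D\psi'+v\psi)(l)\,|z(l)|\\
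&+\psi(0)\,|vz(0)-Dz'(0)|+\psi(l)\,|Dz'(l)|.
\end{align*}
\end{lemma}

We combine it with the elementary inequality
\begin{equation}\label{sign}
\re\big[(\overline{\sgn p}+\overline{\sgn q})(\alpha p+\beta q)\big]\geqslant0,\qquad p,q\in\mathbb C,\quad\alpha,\beta\geqslant0 .
\end{equation}

The other tools concern the equation $\dot z=\mathcal Az+\mathcal F(z,a)$ with a real parameter $a$. Here $-\mathcal A$ is a sectorial operator with compact resolvent in a Hilbert space $X$, the map $\mathcal F:X^{1/2}\times\mathbb R\to X$ is $C^1$ near $z=0$, and $\mathcal F(0,a)=0$. Let $\mathcal A(a)$ be the linearization at zero. In our setting, $X=L^2$ and $X^{1/2}=H^1$.

\begin{theorem}[\textbf{\cite[Chapter 5]{Henry}, \cite{Gallay}}]\label{lin}
If all eigenvalues of $\mathcal A(a)$ have negative real parts, then zero is locally exponentially stable in $X^{1/2}$. If some eigenvalue has a positive real part and $\mathcal F$ is smooth, then zero is unstable. In that case, all solutions that remain sufficiently close to zero lie on a $C^1$ manifold of positive codimension.
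\end{theorem}

\begin{theorem}[\textbf{Hopf bifurcation \cite{AY,VI}}]\label{hopf}
Let $\mathcal F$ be smooth. Assume that $\mathcal A(a_0)$ is invertible, that $\mathcal A(a)$ has no imaginary eigenvalues for small $|a-a_0|>0$, and that a simple eigenvalue crosses the imaginary axis at $a=a_0$. Then, for some sequence $a_j\to a_0$, there are nonconstant periodic solutions that tend to zero.
\end{theorem}

This is the Alexander--Yorke theorem~\cite{AY} applied on a center manifold~\cite{VI}. That theorem allows resonances and requires a frequency $\omega>0$ such that the total number of eigenvalues crossing at $i\omega,2i\omega,\dots$ is odd. The largest frequency at which an odd number of eigenvalues cross has this property.

\section{Description of the model}

Let $A_1,\dots,A_N$ be the species of the reaction that affect its rate $R$. Their stoichiometric coefficients satisfy $\nu_i<0$ for reactants and $\nu_i>0$ for products. The concentrations $C=(C_1,\dots,C_N)$ obey the following equations with Danckwerts boundary conditions:
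\begin{equation}\label{dftr}
\begin{aligned}
&\frac{\partial C_i}{\partial t}=L_iC_i+\nu_iR(C),\qquad L_i:=D_i\frac{\partial^2}{\partial x^2}-v\frac{\partial}{\partial x},\qquad x\in(0,l),\\
&C_i(0,t)=u_i+\frac{D_i}{v}\frac{\partial C_i}{\partial x}\Big|_{x=0},\qquad\frac{\partial C_i}{\partial x}\Big|_{x=l}=0 .
\end{aligned}
\end{equation}
Here $v>0$ is the flow velocity, $D_i>0$ are the dispersion coefficients, with extreme values $D_{\min}$ and $D_{\max}$, and $u_i\geqslant0$ are the constant feed concentrations. The model of~\cite{YZB} has $N=1$, $\nu_1=-1$, and $R=kC_1^n$.

Unless stated otherwise, $R$ is continuously differentiable in a neighborhood of $[0,\infty)^N$ and satisfies, for all $i$ and all $C\geqslant0$,
\begin{equation}\label{mono}
\nu_i\frac{\partial R}{\partial C_i}(C)\leqslant0,\qquad\text{and}\qquad\nu_iR(C)\geqslant0\ \text{ if }C_i=0 .
\end{equation}
The first condition excludes autocatalysis and substrate inhibition. The second keeps the concentrations nonnegative. We also assume that there is at least one reactant and that $R(u)\geqslant0$. Solutions are understood to have nonnegative initial data in $H^1$; they exist as long as they remain bounded.

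Let $\overline C$ be a steady state. The deviations $z_i=(\overline C_i-C_i)/\nu_i$ satisfy
\begin{equation}\label{dev}
\frac{\partial z_i}{\partial t}=L_iz_i-\sum_{j=1}^N\alpha_jz_j,\qquad(vz_i-D_iz_i')\big|_{x=0}=0,\qquad z_i'\big|_{x=l}=0,
\end{equation}
where $\alpha_j\geqslant0$ is the mean value of $-\nu_j\,\partial R/\partial C_j$ on the segment from $\overline C$ to $C$. The linearization at $\overline C$ has the same form, with $\alpha_j(x)=-\nu_j\frac{\partial R}{\partial C_j}(\overline C(x))$.

\section{Main results}

\subsection{Existence and uniqueness of the steady state}

\begin{theorem}\label{th_ss}
Problem \eqref{dftr} has exactly one nonnegative steady state $\overline C$, and zero is not an eigenvalue of the linearization at $\overline C$.
\end{theorem}

\begin{proof}
Put $\xi_i=(C_i-u_i)/\nu_i$ and $\rho(\xi)=R(C)$, so that $\rho$ is nonincreasing in each variable. By~\eqref{mono}, the function $t\mapsto R(u+t\nu)$ has a zero $\xi^*\geqslant0$ with $u+\xi^*\nu\geqslant0$. Let $\hat\rho\geqslant0$ be the composition of $\rho$ with the projection onto $[0,\xi^*]^N$. Schauder's theorem gives a solution of
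\[
v\xi_i(x)=\int_0^x\hat\rho(\xi(y))\,dy+\int_x^le^{-v(y-x)/D_i}\hat\rho(\xi(y))\,dy,\qquad i=1,\dots,N .
\]
The functions $\xi_i$ are nonnegative, nondecreasing, and equal to each other at $x=l$. Suppose that this common value exceeds $\xi^*$. On the maximal interval adjacent to $l$ where all $\xi_i>\xi^*$, we have $\hat\rho=0$ and $\xi_i'=0$. This interval is therefore $[0,l]$, which gives the contradiction $\xi=0$. Hence $\hat\rho(\xi)=\rho(\xi)$, and $\xi$ defines a steady state.

Let $z$ be the difference of two steady states in the variables $\xi$. The flux $\phi=vz_i-D_iz_i'$ does not depend on $i$, and $\phi(0)=0$. Since $z_i'(l)=0$, the value $vz_i(x)$ is a weighted mean of $\phi$ over $[x,l]$. Moreover, $\phi'\leqslant0$ wherever all $z_i\geqslant0$. If $\phi(l)>0$, then the inequalities $\phi\geqslant\phi(l)$ and $vz_i\geqslant\phi(l)$ propagate from $x=l$ to $x=0$, contradicting $\phi(0)=0$. The case $\phi(l)<0$ is symmetric. Thus the two steady states have the same Cauchy data at $x=l$, so they coincide. The same argument applies to stationary solutions of the linearization.
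\end{proof}

\subsection{Exponential stability of the steady state}

We call the species with the same dispersion coefficient a \emph{group}. The next proof combines the exponential weight of~\cite{YZB} with the $L^1$ contraction familiar from two-species reaction--diffusion systems (see, e.g.,~\cite{BH}).

\begin{theorem}\label{th_two}
Suppose that there are at most two groups. Then every bounded solution of~\eqref{dftr} satisfies
\[
\|C(\cdot,t)-\overline C\|_\infty\leqslant Ke^{-\omega t},\qquad\omega=\frac{v^2}{4D_{\max}},
\]
with $K$ depending on the solution. All solutions are bounded, except possibly when one group consists of the reactants and the other of the products.
\end{theorem}

\begin{proof}
Choose representatives $p,q\in\{z_1,\dots,z_N\}$ of the groups, with $p=q$ if there is only one. The difference of two deviations in the same group solves $e_t=L_ie$ with the boundary conditions in~\eqref{dev}. The substitution $e=\exp(vx/2D_i)\,\tilde e$ shows that it decays at a rate strictly greater than $v^2/(4D_i)$. Since the $\alpha_j$ are bounded,
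\[
\sum_j\alpha_jz_j=\alpha p+\beta q+f,\qquad\alpha,\beta\geqslant0,\qquad\|f\|_1\leqslant Ke^{-\omega't},\quad\omega'>\omega .
\]
The weight $\psi=\exp(-vx/2D_{\max})$ satisfies $D_i\psi''+v\psi'\leqslant-\omega\psi$ and $D_i\psi'+v\psi\geqslant0$. By Lemma~\ref{kato} and~\eqref{sign}, the functional $\mathcal E=\int_0^l\psi\,(|p|+|q|)\,dx$ obeys $\dot{\mathcal E}\leqslant-\omega\mathcal E+2\|f\|_1$. Thus $\|z(\cdot,t)\|_1\leqslant Ke^{-\omega t}$. The smoothing estimate $\|z(\cdot,t+1)\|_\infty\leqslant K\|z(\cdot,t)\|_1$ for~\eqref{dev} gives the first assertion.

Outside the exceptional case, either every group contains a reactant or every group contains a product. Consider the first alternative; the second is symmetric. For a product $A_i$ and a reactant $A_j$ in the same group, $C_i/\nu_i+C_j/|\nu_j|$ solves the problem without reaction. So the products are bounded. Then $R\geqslant-K$ by monotonicity, and the comparison principle bounds the reactants.
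\end{proof}

For an arbitrary number of groups, we have a local result.

\begin{theorem}\label{th_ratio}
If $D_{\max}/D_{\min}<1+1/\sqrt2$, then $\overline C$ is locally exponentially stable in $H^1$.
\end{theorem}

\begin{proof}
Rescale time so that $v=1$, and let $D_1=D_{\max}$. Suppose that $z\ne0$ is an eigenfunction of the linearization with an eigenvalue $\lambda$, $\re\lambda\geqslant0$. For fixed $i$, the function $w=D_1z_1-D_iz_i$ satisfies
\[
(\lambda-L_i)w=(D_1-D_i)(\lambda z_1+z_1'),\quad w(0)-D_iw'(0)=(D_1-D_i)z_1(0),\quad w'(l)=0 .
\]
For $x\in(0,l)$, let $G(y)$ solve $\lambda G-D_iG''-G'=\delta_x$ with $G'(0)=0$ and $D_iG'(l)+G(l)=0$. Integration by parts gives
\begin{equation}\label{green}
w(x)=(D_1-D_i)\Big[\int_{y\neq x}D_iG''z_1\,dy+G(l)z_1(l)\Big].
\end{equation}
We claim that $I:=\int_{y\ne x}D_i|G''|\,dy+|G(l)|\leqslant1+\sqrt2$. By scaling, it suffices to treat $D_i=1$.

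Let $\sigma^2+\sigma=\lambda$ with $\gamma:=\re\sigma\geqslant0$. Put $\tau=\sigma/(1+\sigma)$ and $b=|1+2\sigma|\geqslant1+2\gamma$. The condition $\re\lambda\geqslant0$ gives
\[
|\sigma|^2\leqslant\gamma(1+2\gamma),\qquad|1+\sigma|^2\leqslant(1+\gamma)(1+2\gamma).
\]
Hence $|1+\sigma|-|\sigma|=(1+2\gamma)/(|1+\sigma|+|\sigma|)\geqslant1/\sqrt2$. The Green function is $G(y)=G_-(\min\{x,y\})\,G_+(\max\{x,y\})/\mathcal W$, where
\begin{gather*}
G_-(y)=e^{\sigma y}+\tau e^{-(1+\sigma)y},\qquad G_+(y)=e^{(1+\sigma)(l-y)}+\tau e^{-\sigma(l-y)},\\
\mathcal W=(1+2\sigma)\big(e^{\sigma x+(1+\sigma)(l-x)}-\tau^2e^{-(1+\sigma)x-\sigma(l-x)}\big).
\end{gather*}
Let $P,p$ be the moduli of the two terms of $G_-(x)$, and let $Q,q$ be those of $G_+(x)$. Then $P,Q\geqslant1$, $p,q\leqslant|\tau|<1$, $|\mathcal W|\geqslant b(PQ-pq)$, and
\[
\int_0^x|G_-''|\leqslant b(P-p),\qquad\int_x^l|G_+''|\leqslant b(Q-1+|\tau|-q),\qquad|G_+(l)|=\frac b{|1+\sigma|}\leqslant\sqrt2\,b(1-|\tau|).
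\]
Since $(P-p)(Q+q)+(Q-q)(P+p)=2(PQ-pq)$, we obtain
\[
I\leqslant2+(\sqrt2-1)\frac{(1-|\tau|)(P+p)}{PQ-pq}\leqslant1+\sqrt2 .
\]

By~\eqref{green} and the hypothesis, there is $\vartheta<1$ such that $|D_1z_1-D_iz_i|\leqslant\vartheta D_1\|z_1\|_\infty$ for all $i$. In particular $z_1\not\equiv0$, and we normalize $\|z_1\|_\infty=1$. Wherever $|z_1|>\vartheta$, we have $\re(\bar z_1z_i)\geqslant0$ for all $i$, so
\[
L_1|z_1|^2=2D_1|z_1'|^2+2\re\lambda\,|z_1|^2+2\sum_j\alpha_j\re(\bar z_1z_j)\geqslant0 .
\]
The maximum of $|z_1|^2$ is not attained at $x=0$, since the derivative there would be $2/D_1>0$. At the leftmost maximum point, the derivative vanishes. The last inequality makes it nonpositive just to the left of that point, which is a contradiction. Theorem~\ref{lin} completes the proof.
\end{proof}

\subsection{Instability and periodic solutions for three species}

We consider the following mass action, saturating, and power-law kinetics:
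\begin{align*}
\textrm{(M)}\quad&A_1+A_2\rightleftharpoons mA_3,&R&=kC_1C_2-k_-C_3^m,&&m\in\mathbb N;\\
\textrm{(S)}\quad&A_1+A_2+A_3\to\text{product},&R&=kC_1C_2\,\frac{C_3}{K_M+C_3},&&K_M>0;\\
\textrm{(P)}\quad&A_1+A_2+A_3\to\text{product},&R&=kC_1C_2^{1-n}C_3^{n},&&0<n<1 .
\end{align*}
In cases (M) and (S), we set $n=0$. The rate (P) is smooth only for positive concentrations. If it admits a positive steady state, the uniqueness and invertibility arguments of Theorem~\ref{th_ss} still apply, because they use only monotonicity and smoothness near that state.

\begin{theorem}\label{th_osc}
Fix one of the kinetics \textup{(M)}, \textup{(S)}, \textup{(P)}, a velocity $v>0$, and $D_2,D_3>0$ with
\begin{equation}\label{ratio}
\frac{D_2}{D_3}>\frac{2-n}{1-n}.
\end{equation}
Let $l$ be sufficiently large. Let $D_1$, and in case \textup{(M)} also $m$, be sufficiently large depending on $l$. Then there are positive rate constants and positive constant feeds, depending analytically on a parameter $a$ near some $a_0>0$, with the following properties.
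\begin{itemize}
\item[(i)] Problem \eqref{dftr} has a unique steady state, which is positive. At $a=a_0$, a pair of simple nonreal eigenvalues crosses the imaginary axis transversally. For $a<a_0$, the steady state is unstable.
\item[(ii)] For some sequence $a_j\to a_0$, problem \eqref{dftr} has positive solutions that are periodic and nonconstant in time.
\item[(iii)] In cases \textup{(M)} and \textup{(S)}, for $a<a_0$, the positive initial data whose solutions converge to the steady state form a meagre subset of $H^1$.
\end{itemize}
\end{theorem}

The mechanism is as follows. Species $A_1$ is almost uniformly mixed, and most of the reaction takes place near the inlet. A rise in $C_1$ shortens this zone. The zone holds more $A_3$ than $A_2$, since $A_3$ is less dispersed, so a surplus of $A_3$ is released downstream. (In case (M), read ``deficit of the product'' for $A_3$.) One residence time later, the surplus reaches the outlet, where $A_3$ controls the rate. The additional reaction there consumes $A_1$. This is a delayed negative feedback, and~\eqref{ratio} allows its gain to exceed one.

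We first fix the notation and prove three lemmas. By scaling, let $v=1$ and $K_M=1$. Write $c_i=C_i$, except in case (M), where we put $C_3=m(m-c_3)$ and $k_-=m^{-2m}$. Then
\[
\partial_tc_i=L_ic_i-R,\qquad R=kc_1\Phi(c_2,c_3)-h(c_3).
\]
Here $\Phi=c_2$ and $h=(1-c_3/m)^m$ in case (M), $\Phi=c_2c_3/(1+c_3)$ and $h=0$ in case (S), and $\Phi=c_2^{1-n}c_3^n$ and $h=0$ in case (P).

We construct steady states from their outlet values $c_i^0$. In the variable $y=l-x$, we solve
\begin{equation}\label{shoot}
\frac{d\zeta}{dy}=R,\qquad\frac{dc_i}{dy}=\frac{\zeta+c_i^0-c_i}{D_i},\qquad\zeta(0)=0,\quad c_i(0)=c_i^0 .
\end{equation}
The result is a steady state for the feed values $c_i^0+\zeta(l)$. We take $c_1^0=a$ and $k=\theta/a$, with $\theta>0$ chosen below. System~\eqref{shoot} is analytic in $a$ and in $\varepsilon=(1/D_1,1/m)$, including at $\varepsilon=0$; the second component of $\varepsilon$ occurs only in case (M). At $\varepsilon=0$, we have $c_1\equiv a$ and $R=\theta\Phi-h$, with $h=e^{-c_3}$ in case (M). Thus $\zeta,c_2,c_3$ do not depend on $a$ at $\varepsilon=0$.

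To choose $\theta$, let $\mu>0$, $n_2=1-n$, $n_3=n$, and, for $i=2,3$,
\[
B_i=\frac1{1+D_i\mu},\qquad\theta=\frac{\mu}{B_2^{n_2}B_3^{n_3}},\qquad\kappa_i=\frac{n_i\mu}{B_i},\qquad\eta=\frac{\kappa_3}{\kappa_2+\kappa_3}.
\]
Then $\mu$ is a function of $\theta$ with $\mu'(\theta)>0$. The functions $\hat c_i=B_ie^{-\mu x}$ satisfy $L_i\hat c_i=\theta\hat c_2^{\,n_2}\hat c_3^{\,n_3}=\mu e^{-\mu x}$ and $\hat c_i(0)-D_i\hat c_i'(0)=1$. Hence $U_i=\theta\,\partial\hat c_i/\partial\theta$ is $O((1+x)e^{-\mu x})$ and solves
\begin{equation}\label{U}
L_iU_i=\mu e^{-\mu x}+\kappa_2U_2+\kappa_3U_3,\qquad U_i(0)-D_iU_i'(0)=0 .
\end{equation}
Put
\[
H_i=-\int_0^\infty U_i\,dx=\theta\mu'(\theta)\frac{1+2D_i\mu}{\mu^2(1+D_i\mu)^2},\qquad H=H_3-H_2,\qquad H_0=H_2+\eta H .
\]
As $\mu\to\infty$, we have $H_3/H_2\to r:=D_2/D_3$ and $\eta\to n/((1-n)r+n)$. Therefore
\[
\frac{(1-\eta)H-H_0}{H_2}\longrightarrow\frac{r\,[(1-n)r-(2-n)]}{(1-n)r+n}>0
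\]
by~\eqref{ratio}. We fix $\mu$, and hence $\theta$, so that
\begin{equation}\label{gain}
(1-\eta)H>H_0>0 .
\end{equation}

\begin{lemma}\label{profile}
Let $\varepsilon=0$ and $\alpha_i=\partial R/\partial c_i$. There is a sequence of outlet values $(c_2^0,c_3^0)$, positive except for $c_3^0$ in case \textup{(M)}, with the following properties.
\begin{itemize}
\item[(a)] For each member, $\zeta,c_2,c_3$ exist and increase on $[0,\infty)$, and for some $J,\beta>0$,
\begin{equation}\label{asym}
\theta\Phi=J\mu e^{\mu y}\big(1+O(e^{-\beta y})\big),\qquad\alpha_i=\kappa_i+O(e^{-\beta y}),\quad i=2,3 .
\end{equation}
\item[(b)] Along the sequence, $\alpha_2$ is uniformly bounded on $0\leqslant y\leqslant2$, and $\int_0^\sigma\alpha_3\,dy\to\infty$ for every $\sigma>0$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) for all outlet values of the stated signs at which $R>0$. By~\eqref{shoot},
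\begin{equation}\label{volt}
c_i(y)-c_i^0=\int_0^y\big(1-e^{-(y-t)/D_i}\big)R\,dt .
\end{equation}
So $c_2$ and $c_3$ increase as long as $R>0$, and then $R$ increases too. Since $R$ has a linear upper bound, the solution is global, and $c_2,c_3\to\infty$.

In cases (M) and (S), formula~\eqref{volt} gives $c_3-c_3^0\geqslant c_2-c_2^0$. Both $R$ and $\theta\Phi$ therefore equal $\theta c_2+O(1)$. Thus $(D_2\partial_y^2+\partial_y-\theta)c_2=O(1)$. The characteristic roots are $\mu$ and $-\mu-1/D_2$, so $c_2=JB_2e^{\mu y}+O(1)$, where $J>0$ because $c_2\to\infty$. This implies~\eqref{asym}, since here $\kappa_2=\theta$ and $\kappa_3=0$.

In case (P), system~\eqref{shoot} is cooperative, and the positive multiples of $e^{\mu y}(1,B_2,B_3)$ are subsolutions. Hence $1/c_i=O(e^{-\mu y})$. For $y\geqslant1$, put $p_i=\log(c_i/B_i\zeta)$ and $\bar p=n_2p_2+n_3p_3$. Then $R=\mu e^{\bar p}\zeta$ and
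\[
\frac{dp_i}{dy}=\frac{e^{-p_i}-1}{D_iB_i}-\mu(e^{\bar p}-1)+O(e^{-\mu y}).
\]
The function $V=n_2p_2^2+n_3p_3^2$ satisfies
\[
\frac12\frac{dV}{dy}\leqslant-\sum_{i=2}^3\frac{n_i\,p_i(1-e^{-p_i})}{D_iB_i}+Ke^{-\mu y}\sqrt V .
\]
The sum is nonnegative, so $V$ is bounded. The sum is then at least $V/K$, so $V$ decays exponentially. Now~\eqref{asym} follows from $d\log\zeta/dy=\mu e^{\bar p}$ and $\alpha_i=\kappa_ie^{\bar p-p_i}$.

For (b), let $M\to\infty$. In case (M), take $c_3^0=-M$ and $c_2^0$ slightly greater than $e^M/\theta$. In case (S), take $c_2^0=M$ and $c_3^0>0$ small. In both cases, the data can be chosen so close to an equilibrium of~\eqref{shoot} that $c_3-c_3^0\leqslant1$ on $[0,1]$. Then $\alpha_3\to\infty$ uniformly on $[0,1]$, while $\alpha_2\leqslant\theta$.

In case (P), take $c_2^0=1$ and $c_3^0=1/M$. The solutions are uniformly bounded on $[0,2]$, and so is $\alpha_2=n_2\theta(c_3/c_2)^n$. On this interval, $D_3\,dc_3/dy\leqslant\zeta\leqslant yR\leqslant Kyc_3^n$. Hence
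\[
\alpha_3=n\theta(c_2/c_3)^{1-n}\geqslant\frac{n\theta}{M^{n-1}+Ky^2},
\]
and the integral of the right-hand side over $(0,\sigma)$ tends to infinity.
\end{proof}

In the next two lemmas, $i\in\{2,3\}$ and $\alpha\cdot z=\alpha_2z_2+\alpha_3z_3$.

\begin{lemma}\label{apriori}
Let $l\geqslant2D_2$ and $\re\lambda\geqslant-1/(4l)$, and let $\alpha_2,\alpha_3\geqslant0$ be bounded. For $f_i\in L^2$ and $p_i,q_i\in\mathbb C$, the problem
\begin{equation}\label{sub}
(\lambda-L_i)z_i+\alpha\cdot z=f_i,\qquad z_i(0)-D_iz_i'(0)=p_i,\qquad D_iz_i'(l)=q_i
\end{equation}
has a unique solution, and $\ l^{-1}\|z\|_1+\sum_i|z_i(l)|\leqslant4\big(\|f\|_1+\sum_i(|p_i|+|q_i|)\big)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{kato} with $\psi=2l-x$, add the two inequalities, and use~\eqref{sign}. The estimate follows from $1+\psi\re\lambda\geqslant\frac12$, $(D_i\psi'+\psi)(l)\geqslant l/2$, and $\psi\leqslant2l$. Existence follows from the Fredholm alternative.
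\end{proof}

From now on, $\alpha_2,\alpha_3,\Phi$ are the profiles of Lemma~\ref{profile} evaluated at $y=l-x$. Put $s(x)=\theta\Phi/(Je^{\mu l})$. Let $z$ solve~\eqref{sub} with $f_i=-s$ and $p_i=q_i=0$, and define
\begin{equation}\label{T}
\mathcal T(\lambda)=\int_0^l(s+\alpha\cdot z)\,dx=-\lambda\int_0^lz_2\,dx-z_2(l).
\end{equation}
Up to a constant factor, this is the transfer function from a uniform change of $c_1$ to the total reaction rate. It is holomorphic for $\re\lambda>-1/(4l)$.

\begin{lemma}\label{transfer}
The outlet values can be fixed so that, as $l\to\infty$,
\[
l\,\mathcal T(\Lambda/l)=H_0\,\Lambda\big(1+g_le^{-\Lambda}\big)+o(1)
\]
uniformly on bounded subsets of $\{\re\Lambda\geqslant-1/4\}$, where the numbers $g_l$ lie in a compact subset of $(1,\infty)$.
\end{lemma}

\begin{proof}
Let $W$ be the real solution of~\eqref{sub} with $\lambda=0$, $f_i=-U_i$, and $p_i=q_i=0$. We shall approximate $z$ by $U+\lambda e^{-\lambda x}W$.

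First, we bound $W$. Put $Y=D_2|W_2|+D_3|W_3|$ and $M_0=\int_0^\infty(|U_2|+|U_3|)\,dx$. Kato's inequality and~\eqref{sign}, integrated over $(0,x)$, give $|W_2|+|W_3|-Y'\leqslant M_0$ almost everywhere. Lemma~\ref{kato} with $\psi=1$ gives $|W_2(l)|+|W_3(l)|\leqslant M_0$. Thus $Y'\geqslant Y/D_2-M_0$ and $Y(l)\leqslant D_2M_0$. Hence
\begin{equation}\label{Wb}
Y\leqslant D_2M_0\quad\text{on }[0,l],
\end{equation}
for every $l$ and all outlet values.

Next, we make $W_3(l)$ small. On $0<y<2$, the function $w(y)=|W_3(l-y)|$ satisfies
\[
D_3w''+w'\geqslant\alpha_3w-K,\qquad w'(0)=0 .
\]
By~\eqref{Wb} and Lemma~\ref{profile}(b), $K$ is independent of $l$ and of the member of the sequence. Dropping $\alpha_3w$ and integrating gives $w'\geqslant-K$. Testing with $(2-y)^2$ gives $\int_0^1\alpha_3w\,dy\leqslant K$. Therefore, for $0<\sigma\leqslant1$,
\[
|W_3(l)|=w(0)\leqslant K\sigma+K\Big(\int_0^\sigma\alpha_3\,dy\Big)^{-1}.
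\]
By Lemma~\ref{profile}(b) and~\eqref{gain}, we can now fix the outlet values so that
\[
g_l:=\frac{(1-\eta)H-W_3(l)}{H_0}
\]
lies in a compact subset of $(1,\infty)$ for all large $l$. The coefficients $\alpha_i$ are then bounded uniformly in $l$. By the equations and~\eqref{Wb}, so are $W'$ and $W''$.

We now determine $W$ away from the ends. Subtracting its two equations and integrating, we get
\begin{equation}\label{flux}
(W_3-D_3W_3')-(W_2-D_2W_2')=\int_0^x(U_2-U_3)\,dx,
\end{equation}
and the right-hand side tends to $H$ as $x\to\infty$. Fix $t\in(0,1)$. By~\eqref{asym}, every $C^1_{loc}$ limit point of $W(tl+\cdot)$ as $l\to\infty$ is a bounded solution of $L_iW_i=\kappa_2W_2+\kappa_3W_3$ on $\mathbb R$. A mode with a real wave number $\xi\neq0$ would require
\[
1+\frac{\kappa_2}{D_2\xi^2+\mathrm i\xi}+\frac{\kappa_3}{D_3\xi^2+\mathrm i\xi}=0,
\]
which is impossible because the real part is at least one. So the limit is constant, with $\kappa_2W_2+\kappa_3W_3=0$ and, by~\eqref{flux}, $W_3-W_2=H$. Consequently,
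\begin{equation}\label{bulk}
W_2(tl)\to-\eta H,\qquad\|W'\|_1=o(l),\qquad W_2(l)=W_3(l)-H+o(1).
\end{equation}
The second relation follows by dominated convergence, and the third is~\eqref{flux} at $x=l$.

Finally, let $\lambda=\Lambda/l$ and $\tilde z=U+\lambda e^{-\lambda x}W$. Using~\eqref{U}, we find
\begin{align*}
(\lambda-L_i)\tilde z_i+\alpha\cdot\tilde z+s={}&(s-\mu e^{-\mu x})+(\alpha-\kappa)\cdot U\\
&+\lambda(1-e^{-\lambda x})U_i+D_i\lambda^2e^{-\lambda x}(2W_i'-\lambda W_i).
\end{align*}
By~\eqref{asym}, the first line on the right is $O((1+x)e^{-\mu x-\beta(l-x)})$, which is exponentially small in $l$. By~\eqref{Wb} and~\eqref{bulk}, the second line has $L^1$ norm $o(1/l)$. The boundary data of $\tilde z$ are $O(l^{-2})$. Lemma~\ref{apriori}, applied to $z-\tilde z$, allows us to replace $z$ by $\tilde z$ in the last expression of~\eqref{T} with an error $o(1/l)$. Thus
\begin{align*}
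l\,\mathcal T(\Lambda/l)&=\Lambda\Big[H_2-\Lambda\int_0^1e^{-\Lambda t}W_2(tl)\,dt-e^{-\Lambda}W_2(l)\Big]+o(1)\\
&=\Lambda\big[H_2+\eta H(1-e^{-\Lambda})+(H-W_3(l))e^{-\Lambda}\big]+o(1),
\end{align*}
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_osc}]
\emph{Step 1: the characteristic function.} With $\phi_i=z_i-D_iz_i'$ and $y=l-x$, the eigenvalue problem at the steady state~\eqref{shoot} reads
\[
\frac{dz_i}{dy}=\frac{\phi_i-z_i}{D_i},\qquad\frac{d\phi_i}{dy}=\lambda z_i+\sum_{j=1}^3\frac{\partial R}{\partial c_j}z_j,\qquad i=1,2,3,
\]
with $\phi=z$ at $y=0$ and $\phi=0$ at $y=l$. Let $E(\lambda,a,\varepsilon)$ be the determinant of the map that sends the common value of $z$ and $\phi$ at $y=0$ to $\phi|_{y=l}$. It is analytic in all its arguments, including at $\varepsilon=0$. For finite $D_1$, its zeros are the eigenvalues, counted with algebraic multiplicity~\cite{Naimark}.

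At $\varepsilon=0$, the component $z_1$ is constant and $\partial R/\partial c_1=Je^{\mu l}s/a$. Eliminating $z_2$ and $z_3$ gives
\[
E(\lambda,a,0)=E_0(\lambda)\Big(1+\lambda l+\frac{Je^{\mu l}}a\,\mathcal T(\lambda)\Big),
\]
where $E_0$ is the characteristic determinant of~\eqref{sub}. By Lemma~\ref{apriori}, $E_0$ has no zeros with $\re\lambda\geqslant-1/(4l)$. In this half-plane, $E$ has the same zeros as $\Psi=aE/((1+\lambda l)E_0)$, and
\[
\Psi(\lambda,a,0)=a+F(\lambda),\qquad F(\lambda)=\frac{Je^{\mu l}\,\mathcal T(\lambda)}{1+\lambda l}.
\]

\emph{Step 2: a crossing at $\varepsilon=0$.} Put $\Lambda=\lambda l$ and $\delta=al/(JH_0e^{\mu l})$. Consider a sequence $l\to\infty$ along which $g_l\to g>1$. By Lemma~\ref{transfer}, the equation $a+F(\lambda)=0$ tends, locally uniformly for $\Lambda\neq0$, to
\begin{equation}\label{limit}
1+\delta+\frac\delta\Lambda+ge^{-\Lambda}=0 .
\end{equation}
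The function $g(\omega\sin\omega-\cos\omega)$ equals $g>1$ at $\omega=\pi$ and is negative at $\omega=3\pi/2$. So it equals one at some $\omega\in(\pi,3\pi/2)$. Then $\Lambda=\mathrm i\omega$ solves~\eqref{limit} with $\delta=-g\omega\sin\omega>0$. At this root, the $\Lambda$-derivative of the left-hand side is $Z=1+\delta+\delta/\omega^2-\mathrm i\delta/\omega\neq0$, and
\[
\re\frac{d\Lambda}{d\delta}=-\re\frac{1-\mathrm i/\omega}{Z}=-\frac{1+\delta+2\delta/\omega^2}{|Z|^2}<0 .
\]
The equations are holomorphic in $\Lambda$ and affine in $\delta$, so their derivatives converge as well. Hence this simple transversal crossing persists for large $l$ in the sequence. Every sequence $l\to\infty$ has such a subsequence, so the crossing occurs for all sufficiently large $l$.

\emph{Step 3: assertion \textup{(i)}.} Fix such an $l$. By the implicit function theorem, for all small $\varepsilon$, a simple nonreal zero $\lambda(a)$ of $\Psi$ crosses the imaginary axis at some $a_0=a_0(\varepsilon)$, with $\re\lambda'(a_0)<0$. The steady state and the feed are positive. In case (M), this holds because $c_3$ and $\zeta$ remain bounded on $[0,l]$ as $m\to\infty$. Theorems~\ref{th_ss} and~\ref{lin} give (i).

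\emph{Step 4: assertion \textup{(ii)}.} Zero is not an eigenvalue, by Theorem~\ref{th_ss}. To apply Theorem~\ref{hopf}, it remains to show that imaginary eigenvalues occur for only finitely many $a$ in a fixed compact neighborhood $\mathcal I\subset(0,\infty)$ of $a_0(0)$.

Multiply the eigenvalue equations by $\bar z_i$, integrate, and add. For $\lambda=\mathrm i\omega$, the real part gives $\|z'\|_2\leqslant K\|z\|_2$. The imaginary part then gives $|\omega|\leqslant\Omega$, with $\Omega$ independent of $a\in\mathcal I$ and of small $\varepsilon$.

Suppose that, for arbitrarily small $\varepsilon$, the zeros of $\Psi(\mathrm i\omega,a,\varepsilon)$ have an accumulation point $(\omega_*,a_*)\in[-\Omega,\Omega]\times\mathcal I$. On compact sets, $\Psi$ is $C^1$-close to $a+F$. Hence the equation $\re\Psi=0$ defines an analytic function $a(\omega)$ for $|\omega-\omega_*|<\sigma$, with $\sigma>0$ independent of $\varepsilon$. By the identity theorem, $\im\Psi$ vanishes on its graph. Letting $\varepsilon\to0$ along a subsequence, we find that $\im F(\mathrm i\omega)$ vanishes on an interval, and hence for all real $\omega$. Then $\re F'=0$ on the imaginary axis. This contradicts the transversality in Step 2, where $\lambda'(a)=-1/F'(\lambda)$. So Theorem~\ref{hopf} applies for all small $\varepsilon$. The periodic solutions are positive because they are close to the steady state.

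\emph{Step 5: assertion \textup{(iii)}.} Let $S_j$ be the time-$j$ solution map, $j\in\mathbb N$. It is $C^1$ on its domain, an open set of positive functions in $H^1$. Let $\mathcal M$ be a closed neighborhood of the steady state within the manifold of Theorem~\ref{lin}. Every convergent solution starts in $\bigcup_jS_j^{-1}(\mathcal M)$.

Each $L_i$ is self-adjoint for the weight $e^{-x/D_i}$, and the linearized reaction terms are bounded on finite time intervals. So the adjoint of the linearized problem has the backward uniqueness property~\cite{LM}, and the derivative of $S_j$ has dense range at every point. A dense subspace cannot lie in a tangent space of $\mathcal M$. Hence the relatively closed sets $S_j^{-1}(\mathcal M)$ have empty interior, which proves (iii).
\end{proof}

\begin{remark}
In case \textup{(S)}, the maximum principle bounds all solutions. Thus, for $a<a_0$, a generic solution exists for all time, stays bounded, and does not converge.
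\end{remark}

\begin{remark}\label{endo}
In \textup{(S)} and \textup{(P)}, the factor $C_1$ may be replaced by $f(C_1)=C_1^p$ or $f(C_1)=e^{-p/C_1}$ with $p>0$. Define $c_1^0$ by $f(c_1^0)/f'(c_1^0)=a$ and put $k=\theta/f(c_1^0)$. The problem at $\varepsilon=0$ is unchanged, so \textup{(i)} and \textup{(ii)} remain true. With the second choice, $C_1$ can be read as the scaled temperature of an adiabatic reactor. Hence an endothermic reaction between two species, with an Arrhenius factor and strong heat dispersion, can also have periodic regimes.
\end{remark}

\section{Conclusion}

The stability of the isothermal DFTR with one reactant extends to any single reaction satisfying~\eqref{mono}, for bounded solutions, as long as the dispersion coefficients take at most two values. It extends locally to coefficients that differ by a factor smaller than $1+1/\sqrt2$. It does not extend to three arbitrary coefficients. The steady state remains unique, but for suitable parameters it is unstable and periodic regimes appear. A stability analysis of multi-species reactors therefore cannot rely on monotonicity of the rate alone.

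The proof is asymptotic and gives no explicit thresholds for $l$, $D_1$, or $m$. It also does not decide whether the periodic solutions are orbitally stable. Whether the lowest-order reactions $A_1+A_2\rightleftharpoons A_3$ and $A_1+A_2+A_3\to\text{product}$ can oscillate with mass action kinetics is left open.

\end{document}
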